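\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf Experimental Design and the Posterior Landscape of Causal Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a large observational sample from a faithful Bayesian network, the posterior distribution of the
network structure has no false local modes. We determine what happens to this property under every design
of randomized experiments on $m\geq5$ discrete variables. Designs fall into three explicit classes, in which
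the worst-case barrier between modes is zero, of order $\log n$, or of order $n$ in the sample size $n$.
Every design that combines observational and experimental data is in the last class, where structure MCMC
can take time exponential in $n$. We find the leading order of the logarithm of the largest possible number of
deep false modes. With observational data and one experiment per variable, this number is $m!\,e^{O(m)}$.
One experiment on a single variable can create a barrier that a sampler avoids only by changing all $m$ parent
sets in one step. Finally, we show that admitting the label of the experiment as a parent reduces all barriers
to order $\log n$ for every design, while the original posterior is retained as a conditional distribution.
\end{abstract}

\section{Introduction}

The structure of a causal Bayesian network is a directed acyclic graph (DAG). It is commonly inferred by
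hill climbing or by Markov chain Monte Carlo (MCMC), with moves that add, delete or reverse one edge.
The success of either approach depends on the local modes of the posterior distribution and on the barriers
between them. Zhou (2011) developed the multi-domain sampler to map such a landscape and applied it to
flow cytometry data collected under nine experimental conditions. The landscape proved to be very rugged.
Although there were only 11 variables, the best graph found in five million Wang-Landau iterations was on average
about 180 log units below that found by the multi-domain sampler. Zhou closed with the problem of determining
the barriers between domains of attraction.

For observational data there is a reassuring theory. Chickering (2002) proved Meek's conjecture and deduced that,
for a large sample from a faithful network, every local mode is equivalent to the true graph. Since experiments
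make more of the graph identifiable, one might expect them to simplify the landscape further. Hauser and
B\"uhlmann (2012) extended Chickering's greedy search to experimental data and left its consistency open.
Wang et al.\ (2017) gave a counterexample for one design with two single-variable experiments, in a regime
where the observational data dominate. This leaves the main questions unanswered. Which designs create false
modes? How deep and how numerous can these modes be? Can larger moves escape them?

In this article we answer these questions for the posterior distribution used by Zhou (2011). Our main result
classifies all designs by the worst-case size of the barriers. The class of a design depends only on which sets
of variables are left free in its experiments. Chickering's conclusion survives the use of experiments only in
the extreme case where they randomize almost every variable at once. For the designs used in practice, barriers can
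grow linearly with the sample size, even though the model is correctly specified. We then bound the number of
such barriers from both sides, show that block updates do not remove them, and identify their cause, which is the
sharing of parameters across experiments.

Section~\ref{sec:land} defines designs, barriers and traps. The results are stated in Section~\ref{sec:main}
and proved in the Appendix. Section~\ref{sec:ex} works out the basic example of a trap.
Related work and open problems are discussed in Section~\ref{sec:disc}.

\section{Posterior landscapes}\label{sec:land}

\subsection{Experimental designs}

Let $V=\{1,\ldots,m\}$ index variables $Z_i$ with $r_i\geq2$ states, and write $\Pi_i^G$ for the parent set
of node $i$ in a DAG $G$. A \emph{network} is a DAG $G^*$, with parent sets $\Pi_i^*$, together with positive
conditional probabilities $\theta_i(z_i\mid z_{\Pi_i^*})$. An experiment leaves a nonempty set $F\subseteq V$
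\emph{free} and draws each $Z_i$, $i\notin F$, independently from a fixed positive distribution $g_i$.
Its outcome has distribution
\[
P_F(z)=\prod_{i\in F}\theta_i(z_i\mid z_{\Pi_i^*})\prod_{i\notin F}g_i(z_i).
\]
A \emph{design} is a family $\calF$ of distinct free sets with union $V$, together with proportions $p_F>0$ that
sum to one. The data are $n$ independent records $(E,Z)$, where the label $E$ equals $F$ with probability $p_F$
and then $Z\sim P_F$. Two nodes are \emph{twins} if they are free in exactly the same experiments.

\begin{definition}
A design is \emph{observational} if $\calF=\{V\}$, and \emph{disjoint} if its free sets are pairwise disjoint.
It is \emph{nearly atomic} if all its free sets are singletons, except for at most one set of size two.
\end{definition}

Let $\rho_i=P(i\in E)$ and $\rho_{ab}=P(a,b\in E)$, and let $P^i$ be the distribution of $Z$ given $i\in E$.
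Expectation, entropy and mutual information under $P^i$ are written $\Ex^i$, $H^i$ and $I^i$.
Under $P_F$ they carry the subscript $F$. Inside $H$ and $I$ we name variables by their nodes, as in $I^i(a;b\mid A)$.

A network is \emph{generic} if each conditional independence that holds under one of the $P^i$ holds under
that $P^i$ for all values of $\theta$ on $G^*$. A conditional independence is a system of polynomial equations in
$\theta$, so the generic parameters form an open set of full Lebesgue measure. For the observational design this
is the usual notion of faithfulness (Meek 1995). By an \emph{open set of networks} we mean a DAG with a
nonempty open set of its parameters. Almost all members of such a set are generic.

\subsection{Posterior distribution}

Let $q_i$ be the number of joint states of $\Pi_i^G$. Among the records in which $i$ is free, let $N_{ijk}$ count
those with $Z_i$ in state $j$ and its parents in state $k$. For fixed $\alpha,\beta>0$, the posterior
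distribution (Cooper and Yoo 1999, Zhou 2011) is
\begin{equation}\label{eq:post}
\pi_n(G)\propto\prod_{i=1}^m\beta^{|\Pi_i^G|}\prod_{k=1}^{q_i}
\left[\frac{\Gamma(\alpha/q_i)}{\Gamma(\alpha/q_i+\sum_jN_{ijk})}
\prod_{j=1}^{r_i}\frac{\Gamma(\alpha/(r_iq_i)+N_{ijk})}{\Gamma(\alpha/(r_iq_i))}\right].
\end{equation}
All limits are taken as $n\to\infty$ with the design and the network fixed. Define
\[
\ell(G)=-\sum_{i=1}^m\rho_iH^i(i\mid\Pi_i^G),\qquad \ell^*=\max_G\ell(G),
\]
and let $\ell_n$ be the empirical version of $\ell$. Stirling's formula gives
\begin{equation}\label{eq:bic}
\log\pi_n(G)=n\ell_n(G)-\frac{\log n}{2}\sum_i(r_i-1)q_i+c_n+O_P(1),
\end{equation}
where $c_n$ does not depend on $G$. It also gives $n^{-1}\log\pi_n(G)\to\ell(G)-\ell^*$ almost surely.

The distribution fitted by $G$ to the experiment $F$ is
$Q_F^G(z)=\prod_{i\in F}P^i(z_i\mid z_{\Pi_i^G})\prod_{i\notin F}g_i(z_i)$. Up to a constant,
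$\ell(G)=\sum_Fp_F\Ex_F\log Q^G_F(Z)$. Since $Q_F^{G^*}=P_F$,
\begin{equation}\label{eq:kl}
\ell(G^*)-\ell(G)=\sum_{F\in\calF}p_F\,\KL(P_F\,\|\,Q_F^G).
\end{equation}
Thus $\ell(G^*)=\ell^*$, and $G$ attains $\ell^*$ if and only if it fits every experiment exactly.

\subsection{Barriers and traps}

Two DAGs are neighbors if they differ by the addition, deletion or reversal of one edge. The barrier between
$G$ and $G'$ is $b_n(G,G')=\max_s\min_{K\in s}\log\pi_n(K)$, where $s$ ranges over paths of neighbors from $G$ to $G'$.
The \emph{depth} of the landscape is
\[
\Delta_n=\max_{G,G'}\big[\min\{\log\pi_n(G),\log\pi_n(G')\}-b_n(G,G')\big].
\]
It is zero exactly when all the superlevel sets of $\pi_n$ are connected. By \emph{structure MCMC} we mean
the Metropolis-Hastings chain that proposes a uniformly chosen neighbor. Its relaxation time, the inverse of its
spectral gap, equals $e^{\Delta_n}$ up to factors depending only on $m$ (Holley and Stroock 1988).

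\begin{definition}
For a nonempty set $\calT$ of DAGs, let $\partial\calT$ be the set of its neighbors outside $\calT$.
We call $\calT$ a \emph{trap} if $\max_{\partial\calT}\ell<\max_{\calT}\ell<\ell^*$.
\end{definition}

For large $n$ the best DAG in a trap is a false local mode, and every path from it to $G^*$ descends by an amount
of order $n$. Hence $\Delta_n/n$ has a positive limit almost surely. Since $\ell$ is continuous in $\theta$,
a trap remains a trap under small changes of the parameters.

Traps are conveniently found through orders. For an order $\sigma$ of the nodes, let $S(\sigma)$ be the value of $\ell$ at the complete DAG
with that order. Suppose that $a$ immediately precedes $b$ and that $A$ is the set of nodes before $a$.
Swapping $a$ and $b$ lowers $S$ by
\begin{equation}\label{eq:swap}
D(a,b\mid A)=\rho_bI^b(a;b\mid A)-\rho_aI^a(a;b\mid A),
\end{equation}
which vanishes for twins. By \eqref{eq:kl}, we have the following test.
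\begin{quote}
(T) If, under some $P_F$, a node outside $F$ is not independent of its predecessors in $\sigma$, then $S(\sigma)<\ell^*$.
\end{quote}

\section{The effect of the design}\label{sec:main}

\subsection{Classification of designs}

\begin{theorem}\label{thm:class}
Let $m\geq5$. The following statements hold for all numbers of states $r_i$, proportions $p_F$ and
distributions $g_i$.
\begin{enumerate}
\item[(a)] Suppose the design is observational or nearly atomic. For every generic network, with probability
tending to one, every DAG is joined to $G^*$ by a path along which $\pi_n$ never decreases. On this event $\Delta_n=0$.
\item[(b)] Suppose the design is disjoint and not covered by (a). Then $\Delta_n=O_P(\log n)$ for every network,
and $\Delta_n\geq\frac12\log n-O_P(1)$ on an open set of networks.
\item[(c)] For every other design there is an open set of networks that have a trap. For these networks
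$\Delta_n/n$ converges almost surely to a positive constant.
\end{enumerate}
\end{theorem}

In the worst case over generic networks, the relaxation time of structure MCMC is therefore bounded, polynomial
and exponential in $n$ in the three classes. A design with at least two free sets is in class (c) if it
includes observational data, or if each experiment randomizes fewer than half of the variables.

\begin{remark}
Experiments cannot orient an isolated edge between twins, so a design meant to identify every network must have no twins.
About $\log_2m$ experiments suffice for this (Eberhardt et al.\ 2005). By Theorem~\ref{thm:class}, a design
that has no twins and admits no traps is nearly atomic and needs at least $m$ experiments.
\end{remark}

\begin{remark}
The traps in (c) are built on three or four nodes. They persist if the indegree is bounded by any number
at least three, such as the bound of four in Zhou (2011). Our upper bounds on barriers concern the unrestricted space of DAGs.
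\end{remark}

\subsection{The number and the width of traps}

The number of traps is governed by how finely the design distinguishes the nodes.

\begin{theorem}\label{thm:count}
Suppose $\calF$ contains $V$ and another set with at least two nodes, and let $m-k$ be the size of the largest
class of twins. No network has more than $(k+1)^m$ pairwise disjoint traps. If $k\geq4$, there is an open set of
networks with at least $\{(k-3)/66\}^{m-3}$ pairwise disjoint traps.
\end{theorem}

The logarithm of the maximal number is thus $m\log(k+1)+O(m)$, with an absolute constant in the error term.
If observational data are combined with one single-variable experiment for each node, then $k=m-1$ and the number
is $m!\,e^{O(m)}$. The same is true with a single experiment that randomizes half of the nodes.

When few nodes are randomized, a trap can instead be very wide. The next result allows the $g_i$ to be
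degenerate, so it includes experiments that fix a variable at one value.

\begin{theorem}\label{thm:wide}
Suppose a node $v$ is randomized in some experiment and a set $L$ of at least three nodes is never randomized.
For an open set of networks there is a trap $\calT$ with the following property. If $G'\notin\calT$ and
$\Pi_i^{G'}=\Pi_i^G$ for some $G\in\calT$ and some $i\in L\cup\{v\}$, then $\ell(G')<\max_{\calT}\ell$.
Consequently there is a $c>0$ such that, almost surely for large $n$, every $\pi_n$-reversible chain that retains at
least one of these $|L|+1$ parent sets at each step has relaxation time at least $e^{cn}$.
\end{theorem}

For observational data and one single-variable experiment, $L\cup\{v\}=V$. Even a Gibbs sampler that redraws
$m-1$ parent sets jointly is then exponentially slow.

\subsection{Sampling with the experiment label}

Regard the label $E$ as an extra variable that has no parents and may be a parent of any node. Formula
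\eqref{eq:post}, with the product still over $i\in V$, defines a posterior $\pi_n^+$ on this larger set of DAGs.
Let $\Delta_n^+$ be its depth, where edges out of $E$ may be added or deleted. Let $\mathcal{G}_0$ be the set of
DAGs without such edges. By construction $\pi_n^+(\,\cdot\mid\mathcal{G}_0)=\pi_n$.

\begin{theorem}\label{thm:label}
For every design and every network, $\Delta_n^+=O_P(\log n)$. For every $G^*$ and Lebesgue-almost every $\theta$,
$\liminf_n\pi_n^+(\mathcal{G}_0)>0$ almost surely.
\end{theorem}

One may therefore run structure MCMC on $\pi_n^+$ and keep its visits to $\mathcal{G}_0$. This chain uses only
single-edge moves, and its relaxation time is polynomial in $n$. An edge $E\to i$ gives node $i$ separate
parameters in each experiment. In this sense all traps are caused by the sharing of parameters across experiments.

\section{A three-node example}\label{sec:ex}

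Let $u,v,c$ be binary nodes with states $0$ and $1$. Suppose that the design has a free set $F$ with $u,c\in F$ and
$v\notin F$, and a free set $F'$ with $v,c\in F'$. Its other experiments are arbitrary. The simplest case is
observational data together with an experiment on $v$. We construct a network with causal order $(u,v,c)$
for which the reverse order is a strict local maximum of $S$.

Let $\phi_i=\phi_i(z_i)$ be the standardized value of $Z_i$, with mean zero and variance one under $g_i$. Fix a small $\eta>0$.
For small $\epsilon>0$ put
\[
\theta_u=g_u,\qquad\theta_v(1\mid z_u)=\epsilon(1+\eta\phi_u),\qquad
\theta_c=g_c(1+\phi_ch),\quad h=\eta(\phi_u-\eta\omega)\one(z_v=1),
\]
where
\[
\omega=P(v\in E\mid c\in E,Z_v=1)=\frac{\rho_{vc}\epsilon}{\rho_{vc}\epsilon+(\rho_c-\rho_{vc})g_v(1)}.
\]
The sets $F$ and $F'$ ensure that $0<\omega<1$, and $\omega\to0$ as $\epsilon\to0$.

Consider an experiment in which $c$ is free. Given $Z_v=0$, the mean of $\phi_c$ is zero. Given $Z_v=1$, it is
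$\eta^2(1-\omega)$ if $v$ is free and $-\eta^2\omega$ if $v$ is randomized. These two values cancel under $P^c$,
so $I^c(c;v)=0$. Under $P^v$ the second value does not occur, so $I^v(c;v)>0$. Hence $D(c,v\mid\emptyset)>0$.

Now let $\epsilon\to0$. Then $I^v(u;v\mid c)\leq H^v(v)\to0$. Under $P^u$ both states of $Z_v$ keep positive
probability. The limiting distribution of $(Z_u,Z_c)$ is $g_ug_c$ given $Z_v=0$, and is
$g_ug_c(1+\lambda\eta\phi_u\phi_c)$ given $Z_v=1$, where $\lambda>0$ because of $F$. So $I^u(u;v\mid c)$ has a
positive limit, and $D(v,u\mid c)>0$ for small $\epsilon$.

Both swaps from $(c,v,u)$ therefore lower $S$. Under $P_F$ the randomized node $v$ is dependent on $c$, so
$S(c,v,u)<\ell^*$ by (T). Lemma~\ref{lem:order} in the Appendix turns this order into a trap.

\section{Discussion}\label{sec:disc}

The observational case of Theorem~\ref{thm:class}(a) is due to Chickering (2002), and Zhou and Chang (2023)
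built mixing bounds on that theory. That experimental data can create a false local mode was first shown by
Wang et al.\ (2017). Their algorithms, and that of Yang et al.\ (2018), obtain consistency from conditional
independence tests in place of the pooled likelihood. Our subject is the posterior itself, which a Bayesian
analysis is not free to replace. The use of orders follows Friedman and Koller (2003). Samplers that update
several parent sets at once include those of Grzegorczyk and Husmeier (2008) and Goudie and Mukherjee (2016).
Nikzad and Koivisto (2026) report runs that remain near local modes whatever the block size.
Nodes representing experimental conditions were used by Eaton and Murphy (2007) and Mooij et al.\ (2020) to
model interventions with unknown targets. Theorem~\ref{thm:label} shows that this device has a computational use
even when the targets are known.

Our lower bounds concern worst-case networks. They hold on sets of positive prior probability, but the barrier per
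record may be small, and the networks in Theorems~\ref{thm:count} and~\ref{thm:wide} are dense. We do not claim that
a greedy search from the empty graph always enters our traps. Nor do we claim that they account for the particular modes in
the flow cytometry data, where misspecification and the indegree bound may also matter. It remains open how common
traps are in large random sparse networks, and whether the same classification holds for linear Gaussian networks.

\section*{Appendix: Theoretical analysis}

\subsection*{Preliminaries}

We use three facts about single moves.
\begin{enumerate}
\item[(F1)] A move that changes $\ell$ changes $\log\pi_n$ in the same direction by an amount of order $n$.
\item[(F2)] Adding $a\to i$ raises $\ell$ by $\rho_iI^i(i;a\mid\Pi_i^G)$. If this is zero, then $n\ell_n$ changes by
$O_P(1)$, by Wilks' theorem. By \eqref{eq:bic}, $\log\pi_n$ then falls by at least $\frac12\log n-O_P(1)$.
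\item[(F3)] An edge $a\to b$ is \emph{covered} if $\Pi_b^G=\Pi_a^G\cup\{a\}$. The reversal of a covered edge between
twins is called \emph{neutral}. It preserves both $\ell$ and $\pi_n$, because the two factors in \eqref{eq:post}
use the same records and their product is symmetric in $a$ and $b$ (Heckerman et al.\ 1995).
\end{enumerate}

In constructing a network we may take all variables to be binary. To see this, split the states of each $Z_i$
into two classes, and let the mechanisms act on the classes only. Given its class, draw the state of a free $Z_i$
from $g_i$ conditioned on that class (arbitrarily, if the class has $g_i$-probability zero). All the mutual
informations above then equal those of the class indicators. Nodes not mentioned in a construction are isolated
and have $\theta_i=g_i$. They are independent of $E$ and of all other nodes, so $S$ does not depend on their positions.

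To prove a dependence for all generic networks on $G^*$, it suffices to exhibit it for one value of $\theta$, which may
lie on the boundary of the parameter space. We use \emph{parity witnesses}: along a chosen path, each node with
parents on the path is the sum modulo two of those parents, and every other node has $\theta_i=g_i$.

\begin{lemma}\label{lem:order}
Let $\Sigma$ be a nonempty set of orders, and let $\partial\Sigma$ consist of the orders outside $\Sigma$ that are one adjacent
swap away from it. If $\max_{\partial\Sigma}S<\max_\Sigma S<\ell^*$, then there is a trap whose members have all
their topological orders in $\Sigma$.
\end{lemma}

\begin{proof}
Put $s=\max_{\partial\Sigma}S$. Let $\calT$ consist of the DAGs with $\ell>s$ that have a topological order in $\Sigma$.
Adding edges never lowers $\ell$, so $\ell(G)\leq S(\sigma)$ for every topological order $\sigma$ of $G$.
It follows that $\max_\calT\ell=\max_\Sigma S$. The topological orders of a DAG are connected by adjacent swaps.
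For $G\in\calT$ they avoid $\partial\Sigma$, so they all lie in $\Sigma$.

Let $G'$ be a neighbor of $G\in\calT$ with $\ell(G')>s$. If they differ by an addition or a deletion, they share a
topological order. If $G'$ reverses $a\to b$, then $G$ has no other directed path from $a$ to $b$, so it has a
topological order in which $a$ immediately precedes $b$. Swapping these nodes gives a topological order of $G'$.
This order has $S>s$ and therefore lies in $\Sigma$. In both cases $G'\in\calT$. Thus $\max_{\partial\calT}\ell\leq s$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:class}(a)}

Call a move \emph{improving} if it raises $\ell$, or if it is a deletion that preserves $\ell$. With probability
tending to one, all improving moves raise $\pi_n$. Call $G$ \emph{terminal} if no DAG obtained from $G$ by zero or more
neutral reversals has an improving move. Every DAG leads to a terminal one by neutral and improving moves.
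It therefore suffices to show that a terminal $G$ is joined to $G^*$ by neutral reversals.

\emph{The observational design.} The distribution is faithful to $G^*$. If it were not Markov with respect to $G$,
some node would depend on its predecessors in a topological order of $G$, given its parents. By faithfulness it would
depend on a single predecessor, giving an improving addition. So $G$ is an independence map of $G^*$.
By Theorem~4 of Chickering (2002), a sequence of covered reversals and deletions leads from $G$ to $G^*$
through independence maps of $G^*$. The first deletion would be improving, so there is none.

\emph{Nearly atomic designs.} Fix a topological order $\sigma^*$ of $G^*$. The parity witness on a single edge shows that
\begin{equation}\label{eq:adj}
I^i(i;j\mid A)>0\quad\text{whenever } j\in\Pi_i^*\text{ and }i,j\notin A.
\end{equation}
If $\sigma^*$ is a topological order of the terminal DAG $G$, then $G=G^*$. Indeed, a missing true edge could be
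added with a gain by \eqref{eq:adj}, and once all true edges are present any other edge can be deleted without loss.

Let $\{a,b\}$ be the free set of size two, if there is one, with $a$ before $b$ in $\sigma^*$. For any other node $i$,
all nodes except $i$ are randomized under $P^i$. A false parent of $i$ could be deleted without loss, so
$\Pi_i^G\subseteq\Pi_i^*$. This finishes the proof if there is no pair. Otherwise put
$R=(\Pi_a^*\cup\Pi_b^*)\setminus\{a\}$. The same reasoning gives $\Pi_b^G\subseteq R\cup\{a\}$ and
$\Pi_a^G\subseteq R\cup\{b\}$. If $b\notin\Pi_a^G$, it also gives $\Pi_a^G\subseteq\Pi_a^*$. Then $\sigma^*$ is a
topological order of $G$, and we are done.

Suppose then that $G$ contains $b\to a$. Let $N$ be the set of nodes of $R$ that are not descendants of $a$ in $G$.
Apart from $b$, all parents of $a$ and $b$ in $G$ lie in $N$. A directed path of $G$ that starts at $a$, or starts
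at $b$ and avoids $a$, consists of true edges. Hence $\Pi_a^*\subseteq N$, and no node of $N$ is a descendant of $b$ in $G$.
Any edge from $N$ to $a$ or $b$ can thus be added without creating a cycle, and \eqref{eq:adj} gives $\Pi_a^*\subseteq\Pi_a^G$.
If $a\to b$ were not in $G^*$, then $Z_a$ would be independent of all other variables given its true parents under $P^a$,
and $b\to a$ could be deleted without loss. So $a\to b$ is in $G^*$.

Let $t\in N$ and $A\subseteq N\setminus\{t\}$. We claim that $I^b(b;t\mid A)>0$ and $I^a(a;t\mid A\cup\{b\})>0$.
Two cases are not covered by \eqref{eq:adj}. For the first inequality with $t\in\Pi_a^*$, use the witness on
$t\to a\to b$. Then $Z_b=Z_t$ in the experiment $\{a,b\}$, while the two are independent in $\{b\}$.
For the second with $t\in\Pi_b^*$, use the witness on $a\to b\leftarrow t$. The three variables then have distribution
$g_ag_t\{\lambda\one(z_b=z_a\oplus z_t)+(1-\lambda)g_b\}$ under $P^a$, with $\lambda>0$, which does not factor for fixed $z_b$.
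This proves the claim. As $G$ is terminal, $\Pi_b^G=N$ and $\Pi_a^G=N\cup\{b\}$.

The edge $b\to a$ is therefore covered. If $a$ and $b$ are twins, its reversal gives a terminal DAG without
$b\to a$, which must be $G^*$. If they are not, we show that the reversal is improving, a contradiction. It changes $\ell$ by
\[
D(a,b\mid N)=\sum_{F\in\calF,\ F\subseteq\{a,b\}}p_F\,\Ex_F\log\big(Q_F^{ab}/Q_F^{ba}\big),
\]
where $Q_F^{ab}$ and $Q_F^{ba}$ are the products of the factors for $a$ and $b$ in $Q^G_F$ after and before the reversal.
In these experiments all other nodes are randomized, and $\Pi_a^*\subseteq N$. Hence
$Q_F^{ab}=P_F(z_a,z_b\mid z_N)$, and each term is a multiple of a Kullback-Leibler divergence.
One of $\{a\}$ and $\{b\}$ is in $\calF$. For $F=\{b\}$, the pair is independent given $Z_N$ under $Q_F^{ba}$
but not under $Q_F^{ab}$, by \eqref{eq:adj}. For $F=\{a\}$, it is independent under $Q_F^{ab}$ but not under
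$Q_F^{ba}$, because $b\to a$ cannot be deleted without loss. So one term is positive. \qed

\subsection*{Proof of Theorem~\ref{thm:class}(b)}

\emph{Upper bound.} Fix a topological order $\sigma^*$ of $G^*$. From any $G$, add edges until the DAG is complete.
By adjacent swaps, move the last node of $\sigma^*$ to the last position, then the second last to its position, and so on.
Finally, delete the edges not in $G^*$. Additions do not lower $\ell_n$, and each deletion lowers $n\ell_n$ by
$O_P(1)$, by (F2).

Each swap replaces $(c,w)$ by $(w,c)$, where $w$ and all nodes of the preceding set $A$ come before $c$ in $\sigma^*$.
Therefore
\begin{equation}\label{eq:sink}
I_F(c;w\mid A)=0\quad\text{whenever }c\notin F.
\end{equation}
If $c$ and $w$ lie in the same free set, the swap is neutral. If not, $P^w=P_F$ for a set $F$ with $c\notin F$.
The empirical version of \eqref{eq:swap} and Wilks' theorem then show that $n\ell_n$ falls by at most $O_P(1)$.
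By \eqref{eq:bic}, $\log\pi_n\geq\log\pi_n(G)-O_P(\log n)$ along the whole path. Joining two such paths at $G^*$
gives $\Delta_n=O_P(\log n)$.

\emph{Lower bound.} One of the following two cases occurs.
\begin{enumerate}
\item[A.] Some free set $F\neq V$ has at least three nodes. Choose $u,w,y\in F$, $t\notin F$ and a fifth node $x$.
Let $G^*$ consist of the path $x\to w\leftarrow u\to y\leftarrow t$ and the edge $w\to t$. Let the nonempty parent sets of $G$ be
\[
\Pi_w^G=\{x,y\},\qquad\Pi_t^G=\{w\},\qquad\Pi_u^G=\{x,y,w,t\}.
\]
\item[B.] There are two free sets $F=\{w,y\}$ and $F'=\{u,t\}$. Choose a fifth node $x$. Let $G^*$ be as in A with
the additional edge $u\to t$. Let the nonempty parent sets of $G$ be
\[
\Pi_y^G=\{t\},\qquad\Pi_w^G=\{x,y,t\},\qquad\Pi_u^G=\{w,t\}.
\]
\end{enumerate}
In both cases $P_F$ is a Bayesian network on the displayed path. The graph of $P^t$ is $w\to t$ in A and
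$u\to t\leftarrow w$ in B. If $x\notin F$, then $x$ is isolated under $P^x$. Take $\theta$ generic.
By parity witnesses, two nodes on one of these paths are dependent given any set that contains all the colliders
and none of the other nodes between them. We now examine all moves from $G$.

Every deletion lowers $\ell$, by the criterion just stated. Among the five nodes, the admissible additions are
$x\to y$, $y\to x$ and $x\to t$, together with $y\to t$ in A, and $t\to x$, $x\to u$ and $y\to u$ in B.
All of them preserve $\ell$, as do additions involving any other node. There are four admissible reversals in each case.
\begin{itemize}
\item Reversing $y\to w$ lowers $\ell$ by $p_FI_F(x;y\mid w)>0$ in A and by $p_FI_F(x;y\mid w,t)>0$ in B.
\item Reversing $x\to w$ has the same effect if $x\in F$. Otherwise $w$ loses and $x$ gains nothing.
\item On reversing $t\to u$ in A or $t\to y$ in B, the former child loses and $t$ gains nothing.
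\item On reversing $w\to t$ in A or $w\to u$ in B, the former child loses a positive amount that does not depend
on $\theta_w$. The gain of $w$ vanishes when $\theta_w$ does not depend on $z_u$.
\end{itemize}
Take a generic $\theta$ in which $\theta_w$ depends weakly enough on $z_u$. Such parameters form an open set.
For them, (F1) and (F2) show that every neighbor of $G$ is lower in $\log\pi_n$ by at least $\frac12\log n-O_P(1)$.
Finally, $\ell(G)<\ell^*$ by \eqref{eq:kl}: in A the distribution $Q_F^G$ wrongly makes $y$ and $t$ independent, and in B
the distribution $Q_{F'}^G$ wrongly makes $t$ and $w$ independent. The pair $G,G^*$ gives the bound on $\Delta_n$. \qed

\subsection*{Proof of Theorem~\ref{thm:class}(c)}

By Lemma~\ref{lem:order} and continuity, it suffices to find one network with a suitable set of orders.
Suppose two distinct free sets of size at least two intersect, and name them so that $F'\not\subseteq F$.
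Then Section~\ref{sec:ex} applies with $c\in F\cap F'$, $v\in F'\setminus F$ and $u\in F\setminus\{c\}$.
We may therefore assume that the free sets of size at least two are pairwise disjoint. The design is not disjoint,
so one of these sets, $B$, contains a node $c$ with $\{c\}\in\calF$. The only free sets containing $c$ are $B$ and $\{c\}$.
Put $\lambda=p_B/\rho_c\in(0,1)$.

\emph{The case $|B|\geq3$.} Choose two further nodes $u,v\in B$ and let $\psi=\phi_u+\phi_v$. For small $\eta>0$,
define a network with order $(u,v,c)$ by
\[
\theta_u\theta_v=g_ug_v(1+\eta\psi),\qquad
\theta_c=g_c\Big(1+\frac{\eta\phi_c\phi_u\phi_v}{1+\lambda\eta\psi}\Big).
\]
Under $P^c$ the triple has distribution $g_ug_vg_c(1+\lambda\eta\psi+\eta\phi_c\phi_u\phi_v)$, so
$I^c(c;u)=I^c(c;v)=0$. Among the experiments with $u$ free, only $B$ leaves $c$ free. Hence
\[
\Ex^u[\phi_c\one(Z_u=z_u)]
=\frac{p_B}{\rho_u}\,g_u\sum_{z_v}g_v\,\eta\phi_u\phi_v\frac{1+\eta\psi}{1+\lambda\eta\psi}
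=\frac{p_B}{\rho_u}\,g_u(1-\lambda)\eta^2\phi_u+O(\eta^3).
\]
This has opposite signs at the two states $z_u$, so $I^u(c;u)>0$. By symmetry $I^v(c;v)>0$.
Thus $S(u,c,v)<S(c,u,v)$ and $S(v,c,u)<S(c,v,u)$. The three variables are not mutually independent under
$P_{\{c\}}$, so by (T) both orders that begin with $c$ have $S<\ell^*$. These two orders form the required set.

\emph{The case $B=\{v,c\}$.} The design is not nearly atomic, so there is a free set $B'$ that is disjoint from $B$
and contains two nodes $u,y$. For small $\eta,\epsilon>0$, define a network with order $(u,v,y,c)$ by
\begin{gather*}
\theta_u=g_u,\qquad\theta_v=g_v(1+\epsilon\phi_u\phi_v),\qquad\theta_y=g_y(1+\eta\phi_u\phi_v\phi_y),\\
\theta_c=g_c\{1+\eta\phi_c(\phi_y+\phi_u-\lambda\epsilon\phi_v)\}.
\end{gather*}
The nodes $u,y$ are randomized under $P^v$ and $P^c$, and the nodes $v,c$ are randomized under $P^u$ and $P^y$. In particular,
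\[
\Ex^c[\phi_c\mid Z_v,Z_y]=\eta\phi_y,\qquad
\Ex^v[\phi_c\mid Z_v,Z_y]=\frac{p_B}{\rho_v}\,\eta\{\phi_y+(1-\lambda)\epsilon\phi_v\}.
\]
This gives $D(c,v\mid y)>0$. Since $I^y(y;c)=0$, it also gives $D(y,c\mid\emptyset)>0$. At $\epsilon=0$ we have
$I^v(u;v\mid y,c)=0$. Under $P^u$ the four variables have density $1+(p_{B'}/\rho_u)\eta\phi_u\phi_v\phi_y$
with respect to $\prod g_i$, so $I^u(u;v\mid y,c)>0$. Hence $D(v,u\mid y,c)>0$ for small $\epsilon$.
All three swaps from $(y,c,v,u)$ thus lower $S$. Under $P_{\{c\}}$ the node $v$ is dependent on $c$, so this order has
$S<\ell^*$ by (T). \qed

\subsection*{Proof of Theorem~\ref{thm:count}}

Call two orders \emph{equivalent} if they are related by swaps of adjacent twins.

\emph{Upper bound.} Starting from the best DAG of a trap, moves that do not lower $\ell$ cannot leave the trap.
Every trap therefore contains the complete DAGs of a whole equivalence class of orders. The class of an order is determined by
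the arrangement of the $k$ nodes outside a largest class of twins and by the gap among them in which each remaining node lies.
So there are at most $k!(k+1)^{m-k}\leq(k+1)^m$ classes.

\emph{Prescribing the signs of swaps.} Take $u,v,c$ and $h$ from Section~\ref{sec:ex}, with $F'=V$. Let
$W=V\setminus\{u,v,c\}$, numbered so that $\rho_a\leq\rho_b$ for $a<b$. If $a<b$ are not twins, then $0<\rho_{ab}<\rho_b$.
Keep $\theta_u$ and $\theta_v$, and put
\[
\theta_b=g_b\Big\{1+\phi_b\Big(\tau\phi_u+\tau^2\sum_{a\in W,\,a<b}\gamma_{ab}\phi_a\Big)\Big\}\quad(b\in W),\qquad
\theta_c=g_c\Big\{1+\phi_c\Big(h+\delta\sum_{a\in W}\phi_a\Big)\Big\}.
\]
Average over $Z_u$, which has distribution $g_u$ in every experiment. The density of $Z_W$ under $P^i$ with
respect to $\prod g_a$ is then $1+\tau^2\sum_{a<b}\xi^i_{ab}\phi_a\phi_b+O(\tau^3)$, where
\[
\xi^b_{ab}=\frac{\rho_{ab}}{\rho_b}+\gamma_{ab},\qquad\xi^a_{ab}=\frac{\rho_{ab}}{\rho_a}(1+\gamma_{ab}).
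\]
The products $\phi_a\phi_b$ are orthonormal. So the divergence of the marginal on a subset of $W$ from the product
measure is $\frac12\tau^4\sum(\xi^i_{ab})^2+O(\tau^5)$, with the sum over pairs in that subset. A conditional mutual information
is an alternating sum of four such divergences. For $A\subseteq W\setminus\{a,b\}$ we obtain
\[
D(a,b\mid A)=\tfrac12\tau^4\{\rho_b(\xi^b_{ab})^2-\rho_a(\xi^a_{ab})^2\}+O(\tau^5).
\]
For a pair that are not twins, the leading term is positive if $\gamma_{ab}=-1$ and negative if $\gamma_{ab}=-\rho_{ab}/\rho_b$.
Thus we can prescribe, independently for each such pair, which of its two arrangements has the larger $S$ when the two nodes are
adjacent and preceded only by nodes of $W$. For twins put $\gamma_{ab}=0$.

Consider orders that list $W$ first and end with $c,v,u$. Suppose the last node $a$ of $W$ is not a twin of $c$.
At $\tau=0$ the density of $(Z_W,Z_c)$ is $1+\delta\phi_c\sum_b\phi_b$ under $P^c$. Under $P^a$ it is
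$1+\mu_a\phi_c+(\rho_{ac}/\rho_a)\delta\phi_c\sum_b\phi_b$, where $\mu_a\to0$ as $\epsilon\to0$ because every $\Ex_Fh$ does.
A second-order expansion gives
\[
D(a,c\mid W\setminus\{a\})=\frac{\delta^2}{2}
\Big\{\rho_c-\frac{\rho_{ac}^2}{\rho_a}\sum_{z_c}\frac{g_c\phi_c^2}{1+\mu_a\phi_c}\Big\}+O(\delta^3).
\]
Since $\rho_{ac}^2<\rho_a\rho_c$, the coefficient is positive for small $\epsilon$. Choose $\epsilon$, then $\delta$,
then $\tau$ small enough. The swap of $a$ and $c$ then lowers $S$. By continuity from $\delta=\tau=0$, the last two
swaps also lower $S$, and $S<\ell^*$.

Call an order of $W$ \emph{good} if its last node is not a twin of $c$, and if every pair of non-twins that is adjacent in
some equivalent order appears in the prescribed arrangement. By Lemma~\ref{lem:order}, inequivalent good orders give disjoint traps.

\emph{Counting good orders.} We use the averaging argument of Szele for Hamiltonian paths in tournaments
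(Alon and Spencer 2016, Chapter~2). Let $M=m-3$. Split $W$ into two unions of twin classes, $X$ and $Y$, of sizes $x\geq y$.
If some class has at least $M/2$ nodes in $W$, let $X$ be that class, so that $y\geq k-3$. Otherwise some union of
classes has between $M/3$ and $2M/3$ nodes, and we can arrange that $y\geq M/3$ and $x\leq2y$. In both cases $y\geq(k-3)/3$.

Fix a pattern in which $y$ single nodes of $Y$ alternate with $y$ nonempty blocks of $X$, each of size at most
$q=\lceil x/y\rceil\leq2x/y$. Let it end with a group, $X$ or $Y$, that contains no twin of $c$.
There are $x!\,y!$ orders with this pattern, and each is equivalent to at most $q^x$ orders. Each block either consists
of twins or has at most two nodes, so being good constrains at most $2x+y\leq2M$ pairs. If the prescriptions are made by
fair coin tosses, each order is good with probability at least $4^{-M}$. For some outcome, the number of
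inequivalent good orders is therefore at least
\[
\frac{x!\,y!}{4^Mq^x}\geq4^{-M}\Big(\frac xe\Big)^x\Big(\frac ye\Big)^y\Big(\frac y{2x}\Big)^x
\geq\Big(\frac y{8e}\Big)^M\geq\Big(\frac{k-3}{66}\Big)^{m-3}.
\]
These traps persist on an open set of networks. \qed

\subsection*{Proof of Theorem~\ref{thm:wide}}

Split $L$ into $U$ and $C$ with $|U|\geq2$ and $|C|\geq1$. Code the variables in $L\cup\{v\}$ by $\pm1$, and write
$\chi_A=\prod_{a\in A}z_a$. Let $Z_U$ be uniform. For a fixed small $\kappa>0$ and a small $\tau>0$, put
\[
\theta_v(z_v\mid z_U)=\tfrac12(1+\tau z_v\chi_U),\qquad
P(z_C\mid z_U,z_v)=2^{-|C|}\Big(1+\tfrac14\chi_U\chi_C+\kappa z_v\sum_{a\in U,\,b\in C}z_az_b\Big).
\]
The last distribution is factored along any order of $C$. Let $P_0$ and $P_1$ be the distributions of $(Z_L,Z_v)$ when $v$
is free and randomized, respectively. Put $\lambda=\rho_v\in(0,1)$ and $\bar P=\lambda P_0+(1-\lambda)P_1$.
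Every node of $L$ is scored under $\bar P$. If $A$ is the set of nodes of $L$ before $v$ in $\sigma$, the chain rule gives
\[
S(\sigma)=\ell_0+f(A),\qquad f(A)=\lambda I_0(v;A)-\bar I(v;A),
\]
for a constant $\ell_0$.

Under both $P_0$ and $P_1$, each of $Z_U$ and $Z_C$ is uniform. Under $P_1$ each is independent of $Z_v$. Under $P_0$, the
densities of $(Z_U,Z_v)$ and $(Z_C,Z_v)$ with respect to the uniform distribution are $1+\tau z_v\chi_U$ and
$1+\frac14\tau z_v\chi_C$, where we use $|U|\geq2$. Hence $f=0$ on proper subsets of $U$ and of $C$, and
\[
f(U)=c_1\tau^2+O(\tau^3),\qquad f(C)=\frac{c_1\tau^2}{16}+O(\tau^3),\qquad
c_1=\frac\lambda2-\frac{\lambda^2}{8}\sum_{z_v}\frac1{\bar P(z_v)}.
\]
Here $c_1>0$, because $\bar P(z_v)\geq\lambda/2$ with strict inequality for at least one state.

Suppose $A$ contains some $a\in U$ and some $b\in C$. At $\tau=0$ the conditional distribution of $Z_L$ given $Z_v$ is the same in
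all experiments, so $f(A)=-I(A;E)-(1-\lambda)I_1(v;A)$. The conditional mean of $Z_aZ_b$ is $\kappa Z_v$.
Thus $I_1(v;A)>0$ if $g_v$ is nondegenerate, and $I(A;E)>0$ if it is degenerate. For small $\tau$ we conclude that
$0<f(C)<f(U)$ and that $f\leq0$ on every other set. Moreover, $\bar I(a;b,v)$ and $\bar I(b;a,v)$ are positive at $\tau=0$,
so for small $\tau$ they exceed $f(U)$.

Let $\calT$ consist of the DAGs with $\ell>\ell_0$ that have a topological order with $A=C$. Then
$\max_\calT\ell=\ell_0+f(C)<\ell^*$. Let $G\in\calT$ have such an order $\sigma$. Let $G'\notin\calT$ satisfy
$\ell(G')>\ell_0$, so that it has a topological order $\sigma'$ with $A=U$. Suppose that some $i\in L\cup\{v\}$ has the same
parents in $G$ and $G'$. These parents precede $i$ in both orders.
\begin{itemize}
\item If $i=v$, it has no parent in $L$. Then $\ell(G)\leq S(\sigma)-\lambda I_0(v;C)\leq\ell_0$.
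\item If $i=a\in U$, its parents in $L\cup\{v\}$ lie in $U$ and are independent of it. For any $b\in C$,
$\ell(G)\leq S(\sigma)-\bar I(a;b,v)<\ell_0$.
\item If $i=b\in C$, the same argument gives $\ell(G')\leq S(\sigma')-\bar I(b;a,v)<\ell_0$.
\end{itemize}
Each case is a contradiction. So $\ell\leq\ell_0$ on the set $\mathcal{N}$ of DAGs outside $\calT$ that share one of these
parent sets with a member of $\calT$. This set contains $\partial\calT$. The inequalities
$\max_{\mathcal N}\ell<\max_\calT\ell<\ell^*$ persist on an open set of positive parameters, because $\ell$ is continuous
on the closed parameter space.

For a chain as in the theorem, the stationary flow out of $\calT$ is at most $\pi_n(\mathcal N)$. The ratio
$\pi_n(\mathcal N)/\pi_n(\calT)$ is exponentially small and $\pi_n(\calT)\to0$. Using the indicator of $\calT$ as a test
function shows that the spectral gap is exponentially small. \qed

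\subsection*{Proof of Theorem~\ref{thm:label}}

From any DAG, add all edges out of $E$ and then follow the path in the upper bound of Theorem~\ref{thm:class}(b).
The edges out of $E$ are removed with the final deletions. When $E$ is a parent of both $c$ and $w$, replacing
$(c,w)$ by $(w,c)$ changes $\ell$ by
\[
\sum_{F\ni c}p_FI_F(c;w\mid A)-\sum_{F\ni w}p_FI_F(c;w\mid A),
\]
and changes $\ell_n$ by the empirical version of this quantity. The terms with $c,w\in F$ cancel exactly.
The remaining negative terms have $c\notin F$, so by \eqref{eq:sink} they contribute $O_P(1)$ to $n\ell_n$.
In the records where $i$ is free, $Z_i$ is independent of $E$ and of its other predecessors in $\sigma^*$ given its true
parents. Hence each final deletion also costs $O_P(1)$. As $\log\pi_n^+=n\ell_n+O_P(\log n)$ up to a common constant,
$\Delta_n^+=O_P(\log n)$.

Let $M_n^+$ be the prior predictive probability of the first $n$ records in the enlarged model, including the known factors
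$p_F$ and $g_i$. Let $M_n$ be the same quantity with the prior conditioned on $\mathcal{G}_0$. Then $\pi_n^+(\mathcal{G}_0)$
is a fixed positive multiple of $M_n/M_n^+$. If the data are drawn from the prior predictive distribution given
$\mathcal{G}_0$, then $M_n^+/M_n$ is a nonnegative martingale and has a finite limit almost surely. The prior gives each
$G^*$ positive mass and gives $\theta$ a positive Dirichlet density. The second assertion now follows from Fubini's theorem. \qed

\begin{thebibliography}{99}

\bibitem{AS} Alon, N. and Spencer, J.H. (2016). {\it The Probabilistic Method} (4th edition), Wiley, Hoboken.

\bibitem{Ch} Chickering, D.M. (2002), ``Optimal structure identification with greedy search,''
{\it Journal of Machine Learning Research}, 3, 507-554.

\bibitem{CY} Cooper, G.F. and Yoo, C. (1999), ``Causal discovery from a mixture of experimental and observational data,''
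In {\it Proceedings of the 15th Conference on Uncertainty in Artificial Intelligence}, pp. 116-125.

\bibitem{EM} Eaton, D. and Murphy, K. (2007), ``Exact Bayesian structure learning from uncertain interventions,''
In {\it Proceedings of the 11th International Conference on Artificial Intelligence and Statistics}, pp. 107-114.

\bibitem{EGS} Eberhardt, F., Glymour, C., and Scheines, R. (2005), ``On the number of experiments sufficient and in the
worst case necessary to identify all causal relations among $N$ variables,'' In {\it Proceedings of the 21st Conference on
Uncertainty in Artificial Intelligence}, pp. 178-184.

\bibitem{FK} Friedman, N. and Koller, D. (2003), ``Being Bayesian about network structure,''
{\it Machine Learning}, 50, 95-126.

\bibitem{GM} Goudie, R.J.B. and Mukherjee, S. (2016), ``A Gibbs sampler for learning DAGs,''
{\it Journal of Machine Learning Research}, 17(30), 1-39.

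\bibitem{GH} Grzegorczyk, M. and Husmeier, D. (2008), ``Improving the structure MCMC sampler for Bayesian networks by
introducing a new edge reversal move,'' {\it Machine Learning}, 71, 265-305.

\bibitem{HB} Hauser, A. and B\"uhlmann, P. (2012), ``Characterization and greedy learning of interventional Markov
equivalence classes of directed acyclic graphs,'' {\it Journal of Machine Learning Research}, 13, 2409-2464.

\bibitem{HGC} Heckerman, D., Geiger, D., and Chickering, D.M. (1995), ``Learning Bayesian networks: The combination of
knowledge and statistical data,'' {\it Machine Learning}, 20, 197-243.

\bibitem{HS} Holley, R. and Stroock, D. (1988), ``Simulated annealing via Sobolev inequalities,''
{\it Communications in Mathematical Physics}, 115, 553-569.

\bibitem{Me} Meek, C. (1995), ``Strong completeness and faithfulness in Bayesian networks,''
In {\it Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence}, pp. 411-418.

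\bibitem{MMC} Mooij, J.M., Magliacane, S., and Claassen, T. (2020), ``Joint causal inference from multiple contexts,''
{\it Journal of Machine Learning Research}, 21(99), 1-108.

\bibitem{NK} Nikzad, D. and Koivisto, M. (2026), ``Generalizing Metropolis-Hastings for DAG sampling,'' arXiv:2610.30291.

\bibitem{WSYU} Wang, Y., Solus, L., Yang, K.D., and Uhler, C. (2017), ``Permutation-based causal inference algorithms with
interventions,'' In {\it Advances in Neural Information Processing Systems 30}; arXiv:1705.10220.

\bibitem{YKU} Yang, K.D., Katcoff, A., and Uhler, C. (2018), ``Characterizing and learning equivalence classes of causal DAGs
under interventions,'' In {\it Proceedings of the 35th International Conference on Machine Learning}; arXiv:1802.06310.

\bibitem{Z} Zhou, Qing (2011), ``Multi-domain sampling with applications to structural inference of Bayesian networks,''
{\it Journal of the American Statistical Association}, 106, 1317-1330.

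\bibitem{ZC} Zhou, Quan and Chang, H. (2023), ``Complexity analysis of Bayesian learning of high-dimensional DAG models and
their equivalence classes,'' {\it Annals of Statistics}, 51, 1058-1085.

\end{thebibliography}
\end{document}
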